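# Distribution-free $L_1$ lower bounds for the Gamma Kernel Density Estimator and the Smoothed Histogram

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small the expected $L_1$ error on $[0,+\infty)$ of the gamma kernel estimator and of the smoothed histogram can be for an iid sample. The infimum over all densities and all bandwidths, including data-dependent ones, is shown to be $(\Lambda+o(1))n^{-2/5}$. The constant $\Lambda$ is given by a variational formula. It lies between $0.872$ and $0.970$ for the gamma kernel, and between $0.794$ and $0.895$ for the smoothed histogram. The explicit lower bounds come from a sharp inequality for the factor $B(f)$ of Bouezmarni, Mesfioui and Rolin. Up to scale, its only extremal densities are a truncated hyperbola and a truncated logarithm, respectively.

*Key words and phrases:* Gamma kernel, Smoothed histograms, $L_1$ error, Lower bounds, Extremal densities.

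*MSC:* Primary 62G07; secondary 62G20, 26D10.

## 1 Introduction

When a density $f$ lives on the half-line, a symmetric kernel sends mass across the origin. The smoothed histogram of Gawronski and Stadtmüller (1980) and the gamma kernel estimator of Chen (2000) avoid this by letting the kernel depend on the location. Their consistency is studied by Bouezmarni and Scaillet (2005). For smooth densities on $[0,M]$, Bouezmarni, Mesfioui and Rolin (2003) place the best expected $L_1$ error asymptotically between $CB_M(f)n^{-2/5}$ and $C^*B_M(f)n^{-2/5}$. Here $C=1.028493\cdots$, $C^*=1.376810\cdots$, and the factor $B_M(f)$ combines the bias and the variance. Related expansions are due to Bouezmarni and Rolin (2003) and Ouimet and Tolosana-Delgado (2022). Ouimet (2026) bounds the maximal risk of the gamma kernel over Hölder classes from both sides. These results do not say how small the error can be at a favourable density.

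For the standard kernel estimate this question is classical. Devroye and Penrod (1984) proved a lower bound of order $n^{-2/5}$ at every fixed density, and Devroye and Györfi (1985, Chapter 5) showed that the corresponding factor is smallest for the isosceles triangle. See also Devroye (1988), and, for the exact limiting risk, Hall and Wand (1988) and Wand and Devroye (1993). That theory uses the convolution structure, which is absent here.

We answer the question for the two asymmetric estimators, with the error integrated over the whole half-line. First, the lower bound of Bouezmarni, Mesfioui and Rolin is extended to every density and to every data-dependent bandwidth. Second, we identify the limit of the smallest normalized error when the density too may depend on $n$. This limit is a variational constant, which we bracket but do not obtain in closed form. Third, we find the exact minimum of the factor $B(f)$ and all its minimizers. Unlike the triangle, they are monotone and attached to the origin.

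Section 2 introduces the estimators and the functionals. The limit theorem is proved in Section 3. Section 4 contains the sharp inequality and the numerical bounds.

## 2 The two estimators and their limiting risk

Let $X_1,\dots,X_n$ be independent with density $f$ on $(0,\infty)$. Put
$$\hat f_h(x)=\frac1n\sum_{j=1}^nK_h(x,X_j),\qquad J_{hn}=\int_0^\infty|\hat f_h-f|\,dx .$$
The gamma kernel estimator, for which we set $a=1$, has
$$K_h(x,t)=\frac{t^{x/h}e^{-t/h}}{h^{x/h+1}\Gamma(x/h+1)}. \tag{1}$$
The smoothed histogram, for which we set $a=1/2$, has
$$K_h(x,t)=\frac{e^{-x/h}(x/h)^i}{h\,i!},\qquad ih<t\le(i+1)h,\quad i=0,1,\dots \tag{2}$$
All real $h>0$ are allowed. Write $f_\kappa(x)=\kappa f(\kappa x)$. The pairs $(f,h)$ and $(f_\kappa,h/\kappa)$ give the error the same law.

We denote by $Tf(x)=\int K_h(x,t)f(t)\,dt$ and $\sigma_n^2(x)$ the mean and the variance of $\hat f_h(x)$. The symbol $\|\cdot\|$ is the $L_1$ or total variation norm. The letters $A$ and $c$ denote positive constants, absolute unless otherwise stated.

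### 2.1 Preliminaries

Put $\tau=t/h$ and $M_r(t)=\int_0^\infty(x-t)^rK_h(x,t)\,dx$. Let $\vartheta(t)=0$ for (1) and $\vartheta(t)=\lceil\tau\rceil-\tau$ for (2).

**Lemma 2.1** *Both kernels have the following properties.*

(a) *$T1=1$, $M_0\le1$ and $K_h(x,t)\le(4xh)^{-1/2}$. For (2), $M_0=1$.*

(b) *$M_4\le Ah^2(t+h)^2$. For $\tau\ge1$,*
$$M_0=1+O(e^{-\tau}),\qquad M_1=h\vartheta+O(te^{-\tau}),\qquad M_2=th+O(h^2).$$

(c) *As $\tau\to\infty$, uniformly for $|x-t|\le\tau^{1/12}\sqrt{th}$,*
$$K_h(x,t)=(2\pi th)^{-1/2}e^{-(x-t)^2/(2th)}\{1+O(\tau^{-1/4})\}.$$

(d) *If $i\ge1$ and $x,t\in U_i=(i^2h,(i+2)^2h]$, then $K_h(x,t)\ge c/|U_i|$.*

(e) *There is $q<1$ such that $\int_0^hK_h(x,t)\,dx\le q$ for $t\le h$.*

**Proof.** By scaling take $h=1$. The identity $T1=1$ is clear. Stirling's formula gives (c) and the pointwise bound in (a). Part (d) follows from (c) for large $i$, and from positivity on compact sets for the remaining $i$. For (2), $K_1(\cdot,t)$ is the gamma density of shape $\lceil t\rceil$, which gives the other claims.

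For (1), differentiation yields
$$M_0'(t)=e^{-t}\int_{-1}^0\frac{t^x}{\Gamma(x+1)}\,dx>0 .$$
Also $M_0(\infty)=1$, because $K_1(\cdot,t)$ is unimodal, sums to one over the integers, and has a maximum tending to zero. Hence $M_0<1$, part (e) holds with $q=M_0(1)$, and $M_0=1+O(e^{-t})$. For $t\ge1$ and $r\le4$,
$$\int_0^\infty x(x-1)\cdots(x-r+1)K_1(x,t)\,dx=t^re^{-t}\int_{-r}^\infty\frac{t^x\,dx}{\Gamma(x+1)}=t^r\{1+O(e^{-t})\}.$$
Comparison with the Poisson moments gives (b) for $t\ge1$. For $t<1$ use $K_1(x,t)\le1/\Gamma(x+1)$. ■

Let $Z$ be standard normal with distribution function $\Phi$. Put $\Psi(\sigma,b)=E|\sigma Z+b|$ and $\psi(b)=\Psi(1,b)$. The function $\Psi$ is convex, positively homogeneous and 1-Lipschitz in each variable.

Lemma 5.8 of Devroye and Györfi (1985) states that the mean $\bar Y$ of $n$ iid centred variables of variance $v>0$ satisfies $|E|\bar Y+b|-\Psi(\sqrt{v/n},b)|\le AE|Y_1|^3/(nv)$ for all $b$. By (a), therefore,
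$$\Big|E|\hat f_h(x)-f(x)|-\Psi\big(\sigma_n(x),Tf(x)-f(x)\big)\Big|\le\frac{A}{n\sqrt{xh}}. \tag{3}$$

For integrable $f\ge0$ put
$$\alpha_f(x)=\Big(\frac{f(x)}{2\sqrt{\pi x}}\Big)^{1/2}.$$
The leading bias term $af'+xf''/2$ is defined weakly. Let $\mathcal T$ consist of the $C^\infty$ functions of bounded support that vanish near $0$ in case (1), or are constant near $0$ in case (2). Set
$$\beta_f(\varphi)=\int_0^\infty f\,\{(1-a)\varphi'+\tfrac12x\varphi''\}\,dx,\qquad\varphi\in\mathcal T. \tag{4}$$
If this form is bounded for the supremum norm, it is a finite signed measure $\beta_f^{ac}dx+\beta_f^s$, on $(0,\infty)$ in case (1) and on $[0,\infty)$ in case (2). We then define
$$R(f)=\int_0^\infty\Psi(\alpha_f,\beta_f^{ac})\,dx+\|\beta_f^s\|,\qquad B(f)=\|\alpha_f\|^{4/5}\|\beta_f\|^{1/5}. \tag{5}$$
Otherwise both are infinite. No density has $\beta_f=0$, since the solutions are $c_1+c_2/x$ and $c_1+c_2\log x$, respectively. If $f\in C^2([0,M])$ is supported in $[0,M]$ and $f(M)=f'(M)=0$, then $B(f)$ is the factor $B_M(f)$ of Bouezmarni, Mesfioui and Rolin. In general $B(f)$ also counts a corner or a jump at $M$.

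Define $I$ on $[-1,1]$ by $I(2\Phi(z)-1)=2\Phi'(z)$ and $I(\pm1)=0$. Computing $E[(\sigma Z+b)\,\mathrm{sign}(Z+z)]$ shows that $\Psi(\sigma,b)=\max_{|v|\le1}\{bv+\sigma I(v)\}$. Approximating Borel functions in $L_1(|\beta_f|+\alpha_fdx)$, we get
$$R(f)=\sup_{\varphi\in\mathcal T,\ |\varphi|\le1}\Big\{\beta_f(\varphi)+\int\alpha_fI(\varphi)\,dx\Big\}. \tag{6}$$
Both sides are infinite if $\|\alpha_f\|$ or $\|\beta_f\|$ is.

For densities $f$ put
$$Q(f)=\inf_{\kappa>0}R(f_\kappa),\qquad\Lambda=\inf_fQ(f)=\inf_fR(f).$$
In (5), passing to $f_\kappa$ amounts to replacing $(\alpha_f,\beta_f)$ by $(\kappa^{-1/4}\alpha_f,\kappa\beta_f)$. As in Devroye and Penrod (1984), Jensen's inequality and the bound $\Psi(\sigma,b)\le\sqrt{2/\pi}\,\sigma+|b|$ give
$$CB(f)\le Q(f)\le C^*B(f),\qquad C=\inf_{v>0}\frac{\psi(v)}{v^{1/5}},\quad C^*=5(8\pi)^{-2/5}. \tag{7}$$
If $f$ has mass $m>0$, then $R(f)=m^{3/5}R((f/m)_\kappa)$ with $\kappa=m^{2/5}$. Thus
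$$R(f)\ge\Lambda\|f\|^{3/5}. \tag{8}$$

Far from the origin both estimators resemble the normal kernel estimate. For integrable $F\ge0$ on $\mathbb R$, let $R_\infty(F)$ be given by (5), integrated over $\mathbb R$, with $\alpha=(F/(2\sqrt\pi))^{1/2}$ and $\beta=F''/2$. It has the representation (6) with $\varphi\in C_c^\infty(\mathbb R)$.

Finally, let $\mathcal D$ be the class of $C^\infty$ densities of bounded support that are constant near $0$.

**Lemma 2.2** (a) *If $f$ is a density with $B(f)<\infty$, there are $f_j\in\mathcal D$ such that*
$$\|\alpha_{f_j}-\alpha_f\|\to0,\qquad\limsup\|\beta_{f_j}\|\le\|\beta_f\|,\qquad\limsup R(f_j)\le R(f).$$

(b) *$R_\infty(F)\ge\Lambda\|F\|^{3/5}$.*

**Proof.** Put
$$u(s)=sf(s),\ s>0,\ \text{ for (1)};\qquad u(s)=f(e^s),\ s\in\mathbb R,\ \text{ for (2)}. \tag{9}$$
On $(0,\infty)$ the measure $2\beta_f$ is $u''$, transported by $x=e^s$ in case (2). So $u'$ has bounded variation, and $u'(+\infty)=0$ because $f$ is a density. In case (1), $u(0+)=0$. In case (2), integration by parts gives $2\beta_f(\{0\})=u'(-\infty)$. We make three successive modifications.

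First multiply $f$ by $\chi(x/r)$, where $0\le\chi\le1$ is smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. As $r\to\infty$, Leibniz's rule shows that $\beta_f$ changes by $o(1)$ in norm. So does $\alpha_f$.

Next replace $f(x)$ by $f(\max(x,\varepsilon))$. This replaces the part of $\beta_f$ on $[0,\varepsilon]$ by an atom of mass $\varepsilon f'(\varepsilon+)/2$. As $\varepsilon\to0$, this mass tends to $0$ in case (1) and to $\beta_f(\{0\})$ in case (2). Since $f(x)=O(\log(1/x))$ near $0$, the function $\alpha_f$ changes by $o(1)$ in norm.

Last, average $f(\kappa x)$ over $\kappa$ with a smooth probability density concentrating at $1$. The functions converge uniformly and have a common bounded support. The measure $\beta_f$ is replaced by an average of its images under dilations. The averages of $\beta_f^{ac}$ converge in $L_1$, and those of $\beta_f^s$ have norm at most $\|\beta_f^s\|$. After normalization, the Lipschitz property of $\Psi$ proves (a).

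For (b), a cut-off and an ordinary convolution reduce the claim in the same way to $F\in C_c^\infty(\mathbb R)$. Then $f(x)=s^{-1}F((x-s^2)/s)$ satisfies $R(f)\to R_\infty(F)$ as $s\to\infty$. Apply (8). ■

## 3 $L_1$ lower bounds for all densities and all bandwidths

The variable $\inf_hJ_{hn}$ is the error of a bandwidth chosen with knowledge of both the sample and $f$. It is measurable, since $J_{hn}$ is right-continuous in $h$, and it bounds the error of every bandwidth selector from below.

**Theorem 3.1** *For the gamma kernel estimator and for the smoothed histogram, each with its own constant $\Lambda$,*
$$\lim_{n\to\infty}n^{2/5}\inf_f\inf_{h>0}E(J_{hn})=\lim_{n\to\infty}n^{2/5}\inf_fE\Big(\inf_{h>0}J_{hn}\Big)=\Lambda, \tag{10}$$
*where $f$ ranges over all densities on $(0,\infty)$. Moreover, every such density satisfies*
$$\liminf_{n\to\infty}n^{2/5}E\Big(\inf_{h>0}J_{hn}\Big)\ge Q(f)\ge CB(f). \tag{11}$$
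*The limits in (10) are unchanged if $f$ is restricted to $\mathcal D$ and $1/h$ to the integers.*

In (10) the density may depend on $n$, so no Taylor expansion of $f$ is available. Four lemmas take its place. For $i\ge1$ let
$$I_i=(i^2h,(i+1)^2h],\qquad m_i=\int_{I_i}f,\qquad g_i=m_i/|I_i|.$$
We call the $I_i$ bins. The first lemma shows that a small bias forces regularity. Its proof is in the spirit of Kato's inequality.

**Lemma 3.1** *Let $\varepsilon=\|Tf-f\|$. For all $i\ge1$,*
$$\int_{I_i}|f-g_i|\le A\varepsilon,\qquad|g_{i+1}-g_i|\le\frac{A\varepsilon}{ih}.$$

**Proof.** Let $\lambda$ be the mean of $f$ on $U_i=I_i\cup I_{i+1}$. Since $T1=1$,
$$\min\{T(f-\lambda)_+,T(f-\lambda)_-\}=T(f-\lambda)_+-(Tf-\lambda)_+ .$$
Since $M_0\le1$, the integral of the right side is at most
$$\int(f-\lambda)_+-\int(Tf-\lambda)_+\le\varepsilon .$$
By Lemma 2.1(d) and the choice of $\lambda$, the left side is at least $c|U_i|^{-1}\int_{U_i}|f-\lambda|$ on $U_i$. Hence $\int_{U_i}|f-\lambda|\le A\varepsilon$, and both claims follow. ■

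**Lemma 3.2** *There is $c_0>0$ such that, if $i\ge1$ and $m_i\le c_0$,*
$$\int_{I_i}E|\hat f_h-f|\,dx\ge c\min\big(m_i,\sqrt{m_i/n}\big).$$

**Proof.** If $\int_{I_i}Tf>2m_i$, the bias alone contributes $m_i$. Otherwise $Tf\le4g_i$ on at least half of $I_i$. At such points, Lemma 2.1(d) gives
$$n\sigma_n^2\ge(cm_i-16m_i^2)/|I_i|^2\ge cm_i/(2|I_i|^2)$$
if $c_0$ is small. For $Y=\hat f_h(x)-Tf(x)$, Lemma 2.1(a) gives $EY^4\le3\sigma_n^4+A\sigma_n^2/(n|I_i|)^2$. By Hölder's inequality,
$$2E|\hat f_h(x)-f(x)|\ge E|Y|\ge\frac{\sigma_n^3}{(EY^4)^{1/2}}\ge c\min(\sigma_n,\,n|I_i|\sigma_n^2).$$
Integrate over these points. ■

The next lemma removes the dependence of the bandwidth on the data, uniformly in $f$. It uses the bounded differences inequality of McDiarmid (1989), whose application to $L_1$ errors is due to Devroye (1991).

**Lemma 3.3** *For every density and every $n\ge2$,*
$$E\Big(\inf_hJ_{hn}\Big)\ge\min\Big\{\frac14,\inf_hE(J_{hn})\Big\}-A\sqrt{\frac{\log n}n}.$$

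**Proof.** Let $\mathcal H$ be the nonrandom set of those $h$ for which $J_{hn}\le1/4$ for some values of the sample. We may assume that it is not empty.

Let $h,h'\in\mathcal H$, each with such a sample. By the bound on $M_4$, the mass of $K_{h'}(\cdot,t)$ outside $\{|\sqrt x-\sqrt t|\le A\sqrt{h'}\}$ is at most $1/8$. Thus $f$ has mass at least $5/8$ on a union of $n$ such sets, and $\hat f_h$ has mass at least $3/8$ there. By Lemma 2.1(a) the latter mass is at most $2An\sqrt{h'/h}$. Hence $\mathcal H$ lies in an interval $H=[h_0,An^2h_0]$.

Let $K_h^\circ(\cdot,t)$ be $K_h(\cdot,t)$ if $\tau\le n^4$, and the $N(t,th)$ density otherwise. Lemma 2.1(b),(c) gives $\|K_h^\circ(\cdot,t)-K_h(\cdot,t)\|\le A/n$.

The path $h\mapsto K_h^\circ(\cdot,t)\in L_1$ has at most $n^4+1$ jumps, each of size at most $2$. Between jumps, $\|h\,\partial_hK_h^\circ(\cdot,t)\|\le An^8$. This is immediate for the normal density and for (2). For (1), with $X=x/h$,
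$$h\,\partial_h\log K_h=\tau-1-X-X\log\tau+X\,\Gamma'(X+1)/\Gamma(X+1).$$
This is $O(1+X^2+\tau^2)$ for $\tau\ge1$. For $\tau<1$ use $X|\log\tau|\tau^X\le1$.

Consequently the variation $V_t(h)$ of the path over $[h_0,h]$ is at most $An^9$ on $H$. Partition $H$ into at most $An^{10}$ intervals
$$H_l=\{h\in H:\ l/n\le EV_{X_1}(h)<(l+1)/n\}.$$
By monotone convergence, the expected oscillation of $V_{X_1}$ on each nonempty $H_l$ is at most $1/n$. So $Y_l=\inf_{h\in H_l}J_{hn}$ satisfies $EY_l\ge\inf_hE(J_{hn})-A/n$.

Changing one observation changes $Y_l$ by at most $2/n$. Hence $Ee^{s(Y_l-EY_l)}\le e^{s^2/(2n)}$ for all real $s$, and $E\max_l|Y_l-EY_l|\le A\sqrt{\log n/n}$. Finally, $\inf_hJ_{hn}\ge\min(1/4,\min_lY_l)$. ■

A sequence of densities may split into pieces, some of which escape to infinity. We follow these pieces by the concentration-compactness method of Lions (1984). The *fixed frame* is $(x_n,s_n)=(0,1)$. A *moving frame* is a sequence $(x_n,s_n)=(s_n^2,s_n)$ with $s_n\to\infty$. We say that $f_n$ has *profile* $F$ in a frame if
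$$F_n(z)=s_nf_n(x_n+s_nz)\longrightarrow F(z)$$
in $L_1$ on every bounded interval.

**Lemma 3.4** *Let $h=n^{-2/5}$. Suppose that, for densities $f_n$ and along a subsequence, $h^{-1}E(J_{hn})\to L<\infty$. Along a further subsequence, $f_n$ has a profile $F^0$ in the fixed frame and profiles $F^1,F^2,\dots$ in at most countably many moving frames, such that*
$$\sum_{r\ge0}\|F^r\|=1,\qquad L\ge R(F^0)+\sum_{r\ge1}R_\infty(F^r).$$

**Proof.** Constants may depend on $L$, and we pass to diagonal subsequences freely. Note that $\|Tf_n-f_n\|\le E(J_{hn})\le Ah$.

*Step 1: profiles exist.* Let $g=g_i$ on $I_i$ and $g=0$ on $(0,h]$. By Lemma 3.1,
$$|g(x')-g(x)|\le A\big\{\log(x'/x)+\sqrt{h/x}\big\},\qquad h<x<x'. \tag{12}$$
In any frame, a bounded $z$-interval meets $O(h^{-1/2})$ bins, and the integral of $|f_n-g|$ over these bins is $O(\sqrt h)$.

In a moving frame, (12) shows that the increments of $s_ng(x_n+s_nz)$ are $O(|z-z'|+\sqrt h)$ on bounded intervals. These functions have mass at most one, so the Arzelà–Ascoli argument gives a profile.

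In the fixed frame the same argument works on compact subsets of $(0,\infty)$, and (12) gives $g\le A(1+|\log x|)$. It remains to treat $(0,h]$. For fixed $\delta>0$, Lemma 2.1(b),(e) yields
$$\int_0^hf_n\le Ah+\int_0^hTf_n\le Ah+q\int_0^hf_n+\int_h^\delta f_n+Ah^2/\delta^2 .$$
Letting $n\to\infty$ and then $\delta\to0$ gives $\int_0^hf_n\to0$. So $F^0$ exists.

*Step 2: no mass is lost.* Fix $0<\eta<1$. Call a bin light if $m_i\le\eta\sqrt h$, and heavy otherwise. For a light bin, $\sqrt{m_i/n}\ge m_ih/\sqrt\eta$. By Lemma 3.2, the light bins have total mass at most $A\sqrt\eta$ for large $n$.

Let $I_i$ be heavy, with $y=i\sqrt h\ge1$. Then $g_i\ge\eta/(3y)$. By Lemma 3.1, $g_{i+l}\ge\eta/(6y)$ for $0\le l\le c\eta/\sqrt h$. Hence $\{y\le\sqrt x\le y+1\}$ has mass at least $c\eta^2$. So at most $A\eta^{-2}$ of the blocks $(j^2,(j+1)^2]$, $j\ge0$, meet a heavy bin. Therefore
$$\lim_{N\to\infty}\limsup_n\ \{\text{mass of }f_n\text{ outside its }N\text{ heaviest blocks}\}=0. \tag{13}$$

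Let $j_n(r)$ be the index of the $r$th heaviest block. We may assume that each $j_n(r)$ and each $|j_n(r)-j_n(r')|$ is eventually constant or tends to infinity. Group together the divergent sequences whose differences are bounded, and take one moving frame $s_n=j_n(r)$ from each group.

Bounded intervals in different frames correspond to eventually disjoint sets of $x$. For each $r$, the $r$th heaviest block stays in a bounded interval of one of these frames or of the fixed frame. By (13), the masses of the profiles sum to one.

*Step 3: the bias.* Fix a frame with profile $F$, and let $\alpha,\beta$ be the quantities that define $R(F)$ or $R_\infty(F)$. Take a test function $\varphi$ with $|\varphi|\le1$ and put $\varphi_n(x)=\varphi((x-x_n)/s_n)$. We claim that, uniformly in $t>0$,
$$\int K_h(x,t)\varphi_n(x)\,dx-\varphi_n(t)=h\big\{\vartheta(t)\varphi_n'(t)+\tfrac12t\varphi_n''(t)\big\}+O(h^{3/2}).$$
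For some $\delta>0$ and all large $n$, $\varphi_n'$ vanishes outside $[2\delta s_n^2,s_n^2/(2\delta)]$. For $t\in[\delta s_n^2,s_n^2/\delta]$ the claim follows from Taylor's formula and Lemma 2.1(b), the Taylor remainder being $O(s_n^{-3}M_4^{3/4})$. For other $t$, Markov's inequality for $M_4$ bounds the left side by $O(h^2)$. Here we use that for such $t$ either $\varphi_n(t)=0$ or $M_0=1$.

In the fixed frame, $\vartheta$ is bounded and $h$-periodic with mean $1-a$. In a moving frame, $\varphi_n'\to0$ and $t\varphi_n''(t)\to\varphi''(z)$ uniformly. The $L_1$ convergence of $F_n$ thus gives, in both cases,
$$h^{-1}\int(Tf_n-f_n)\varphi_n\,dx\longrightarrow\beta(\varphi). \tag{14}$$

*Step 4: the variance.* Let $v=z$ in the fixed frame and $v=1$ in a moving frame. Put $x=x_n+s_nz$. In $\int K_h^2(x,t)f_n(t)\,dt$, keep only the points $t=x+s_n\sqrt h\,w$ with $|w|\le N$. Since $nh^{5/2}=1$, Lemma 2.1(c) gives
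$$\frac{s_n^2\sigma_n^2(x)}{h^2}\ge(1+o(1))\int_{-N}^N\frac{e^{-w^2/v}}{2\pi v}F_n(z+\sqrt h\,w)\,dw-\sqrt h\,\{s_nTf_n(x)\}^2 .$$
As functions of $z$, $\int_{-N}^N|F_n(z+\sqrt h\,w)-F(z)|\,dw\to0$ and $s_nTf_n(x)\to F(z)$ locally in $L_1$. Both limits hold almost everywhere along a subsequence. Letting $N\to\infty$, we obtain
$$\liminf_n\,s_n\sigma_n(x_n+s_nz)/h\ge\alpha(z)\quad\text{a.e.} \tag{15}$$

*Step 5: the risk.* Let $W$ be a bounded $z$-interval containing the support of $\varphi$. By (3),
$$E|\hat f_h-f_n|\ge(Tf_n-f_n)\varphi_n+\sigma_nI(\varphi_n)-\frac{A}{n\sqrt{xh}} .$$
The last term has integral $O(h^2)$ over $x_n+s_nW$. By (14), (15) and Fatou's lemma,
$$\liminf_n\,h^{-1}\int_{x_n+s_nW}E|\hat f_h-f_n|\,dx\ge\beta(\varphi)+\int_W\alpha I(\varphi)\,dz .$$
Add these inequalities over finitely many frames, take suprema over each $\varphi$ and $W$, and use (6). Then let the number of frames increase. ■

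### 3.1 Proof of Theorem 3.1

By Lemma 3.3, only deterministic bandwidths need to be considered.

*Lower bound in (10).* Take any densities and bandwidths for which $n^{2/5}E(J_{hn})\to L<\infty$ along a subsequence. By rescaling, assume $h=n^{-2/5}$. Lemmas 3.4 and 2.2(b), together with (8), give
$$L\ge\Lambda\sum_r\|F^r\|^{3/5}\ge\Lambda\sum_r\|F^r\|=\Lambda. \tag{16}$$

*Proof of (11).* For a fixed $f$ and bandwidths $h_n$, the rescaled densities are $f_{\kappa_n}$ with $\kappa_n=h_nn^{2/5}$. If $\kappa_n\to\infty$, they concentrate at $0$, and $F^0$ cannot exist. If $\kappa_n\to0$, the largest block mass tends to zero, because $\sqrt{X_1}$ has a density. This contradicts (13). So $\kappa_n\to\kappa\in(0,\infty)$ along a subsequence. Then $F^0=f_\kappa$ and $L\ge R(f_\kappa)\ge Q(f)$.

*Upper bound in (10).* Let $f\in\mathcal D$ be supported in $[0,M]$, and let $h=1/\lceil n^{2/5}\rceil$. For bounded $x$, the law $K_h(x,t)\,dt$ has mean $x+ah$, variance $xh+O(h^2)$ and fourth central moment $O(h^2)$. Hence $(Tf-f)/h\to af'+xf''/2$ boundedly on $(0,2M]$.

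Lemma 2.1(a),(c) and Chebyshev's inequality give $\sigma_n/h\to\alpha_f$ pointwise, with $\sigma_n/h=O(x^{-1/4})$. The range $x>2M$ contributes $O(h^2)$ to $E(J_{hn})$, by the bound on $M_4$. Now (3) and dominated convergence yield $n^{2/5}E(J_{hn})\to R(f)$. By Lemma 2.2(a), $\inf_{\mathcal D}R=\Lambda$. ■

## 4 The smallest value of $B(f)$

By (7), an explicit lower bound for $\Lambda$ follows from the minimum of $B$. For $\ell>0$ define
$$e_\ell(x)=\min\{e^\ell-1,(1/x-1)_+\}\ \text{ for (1)},\qquad e_\ell(x)=\min\{\ell,(\log(1/x))_+\}\ \text{ for (2)}.$$

### 4.1 The sharp inequality

**Theorem 4.1** *For each estimator, $\ell\mapsto B(e_\ell/\|e_\ell\|)$ has a unique minimizer $\ell_*$. Call the minimum $B_*$. Every density $f$ on $(0,\infty)$ satisfies*
$$B(f)\ge B_*,$$
*with equality if and only if $f=(e_{\ell_*}/\|e_{\ell_*}\|)_\kappa$ a.e. for some $\kappa>0$. The infimum of $B$ over $\mathcal D$ is also $B_*$. Numerically,*
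$$\ell_*\approx1.336,\ B_*\approx0.8482\ \text{ for (1)};\qquad\ell_*\approx4.893,\ B_*\approx0.7722\ \text{ for (2)}.$$

For $f\ge0$ write
$$S=\int\sqrt f\,x^{-1/4}dx,\qquad m=\int f,\qquad D=2\|\beta_f\|,\qquad\Theta=\frac{S^4D}{m^3}.$$
The ratio $\Theta$ is invariant under dilations and under multiplication by constants. For a density, $B^5=\Theta/(8\pi)$. We shall use the arithmetic-geometric mean inequality in the form
$$p^4/p'^3\ge4r^3p-3r^4p',\qquad p,p',r>0. \tag{17}$$

Call $f$ an *interior tent* if the function $u$ of (9) is triangular, with both feet inside its open domain. Call the multiples of dilations of the $e_\ell$ *boundary tents*. For these, $u$ is a triangle with left foot at $0$ in case (1). In case (2), $u$ is constant and then decreases linearly to zero.

**Lemma 4.1** *$\Theta(e_\ell)$ has a unique minimizer $\ell_*$, with value $\Theta_*$, and all tents satisfy $\Theta\ge\Theta_*$. If $\Theta\to\Theta_*$ along a sequence of tents, then, after dilation and multiplication by constants, their functions $\alpha_f$ converge in $L_1$ to that of $e_{\ell_*}$.*

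**Proof.** *Gamma kernel, boundary tents.* For $e_\ell$ we have $m=\ell$, $D=e^\ell+1$ and $dS/d\ell=\frac23(2\sinh(\ell/2))^{-1/2}$. Hence
$$\Theta=\frac{256}{81}\,\frac{e^\ell+1}{\ell}\,H(\ell)^4,\qquad H(\ell)=\int_0^1\Big(\frac{\ell v^2/2}{\sinh(\ell v^2/2)}\Big)^{1/2}dv .$$
Since $(\log(z/\sinh z))''\ge-1/3$, we have $(\log H)''\ge-1/24$. Thus $(\log\Theta)''\ge\ell^{-2}-1/6>0$ on $(0,2]$. Since $\coth z-1/z$ increases, $4H'/H\ge2/\ell-\coth(\ell/2)$. For $\ell\ge2$ this gives
$$(\log\Theta)'\ge\frac1\ell-\frac1{e^\ell+1}-\frac2{e^\ell-1}>0 .$$
As $\Theta\to\infty$ at both ends, there is a unique minimizer. From $H=1-\ell^2/240+\ell^4/23040-\cdots$ one finds $\ell_*\approx1.336$ and $\Theta_*\approx11.036$.

*Gamma kernel, interior tents.* Let $u$ have height $1$ at the point $1$, and feet $1-\lambda$ and $1+\rho$, where $0<\lambda<1$. Define
$$w_1(z)=\frac32\int_0^1\frac{(1-v)^{1/2}}{(1+zv)^{3/4}}\,dv,\qquad w_2(z)=2\int_0^1\frac{1-v}{1+zv}\,dv,$$
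and $\bar w_j=\{\lambda w_j(-\lambda)+\rho w_j(\rho)\}/(\lambda+\rho)$. Then $S=\frac23(\lambda+\rho)\bar w_1$, $m=\frac12(\lambda+\rho)\bar w_2$ and $D=2/\lambda+2/\rho$.

The two Euler integrals for ${}_2F_1(3/4,1;5/2;-z)$ show that
$$w_1(z)=\frac1{b_0}\int_0^1\frac{v^{-1/4}(1-v)^{3/4}}{1+zv}\,dv,\qquad b_0=\frac{\Gamma(3/4)\Gamma(7/4)}{\Gamma(5/2)}\approx0.847 .$$
So $4w_1-3w_2$ is the integral of $(1+zv)^{-1}$ against
$$(1-v)\big[4b_0^{-1}\{v(1-v)\}^{-1/4}-6\big].$$
This weight is positive because $4\sqrt2/b_0>6$. It has mass $1$ and mean $1/5$. By (17) with $r=1$ and Jensen's inequality,
$$\bar w_1^4/\bar w_2^3\ge4\bar w_1-3\bar w_2\ge\{1+(\rho-\lambda)/5\}^{-1}.$$
Therefore
$$\Theta\ge\frac{256}{81}\,\frac{(\lambda+\rho)^2}{\lambda\rho}\,\frac5{5+\rho-\lambda}.$$
If $\rho\le\lambda$, this is at least $1024/81$. Otherwise put $k=\rho/\lambda$. Then $\rho-\lambda\le k-1$, and $4(1+k)^2-3k(k+4)=(k-2)^2\ge0$. In both cases $\Theta\ge320/27>11.8>\Theta_*$.

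*Smoothed histogram, boundary tents.* Put
$$\xi(z)=\int_0^1e^{3z(1-v^2)/4}dv=\sum_{k\ge0}\frac{(3z/4)^k}{(3/2)_k},\qquad\mu(z)=\int_0^1e^{z(1-v)}dv=\sum_{k\ge0}\frac{z^k}{(k+1)!},$$
where $(\cdot)_k$ is the rising factorial. Let $u$ have height $1$ at $0$ and feet $-\lambda$ and $\ell$. The value $\lambda=\infty$ corresponds to a boundary tent. Integration over level sets gives $\Theta=\frac{512}{81}G$, where
$$G=\Big(\frac1\ell+\frac1\lambda\Big)\frac{\{\xi(\ell)-\xi(-\lambda)\}^4}{\{\mu(\ell)-\mu(-\lambda)\}^3}.$$
For $\lambda=\infty$ we have $G=P/\ell$, with $P=\xi(\ell)^4/\mu(\ell)^3$. The identities $z\xi'=3z\xi/4+(1-\xi)/2$ and $z\mu'=z\mu+1-\mu$ give
$$\ell\,\{\log(P/\ell)\}'=2/\xi(\ell)-3/\mu(\ell).$$
The ratio of the $k$th coefficients of $\xi$ and $\mu$ is nonincreasing and goes from $1$ to $0$. So the coefficients of $2\mu-3\xi$ change sign once, from negative to positive. Hence $P/\ell$ decreases strictly up to the unique positive root $\ell_*$ of $2\mu=3\xi$, and increases strictly afterwards. The series give $\ell_*\approx4.893$, a minimum $G_*\approx1.0917$, and $\Theta_*\approx6.901$.

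We also need the bound
$$P\ge1+\ell/2. \tag{18}$$
For $\ell\ge2$ it follows from $P\ge G_*\ell>\ell$. For $\ell\le2$ we have $\sum_{k\ge4}\ell^k/(k+1)!\le\ell^4/80$, so (17) and the series give
$$P\ge4\xi-3\mu\ge1+\frac\ell2+\frac{\ell^2}{10}+\Big(\frac3{140}-\frac3{80}\Big)\ell^4\ge1+\frac\ell2 .$$

*Smoothed histogram, interior tents.* The decreasing functions $1-v$ and $3(1-v^2)/4$ have the same integral on $[0,1]$. Their difference changes sign once, from positive to negative. Convexity of the exponential thus gives $\xi(-\lambda)\le y$, where $y=\mu(-\lambda)$. Note that $\lambda y\le1$ and $y\le2/(2+\lambda)$.

Apply (17) with $r=\xi(\ell)/\mu(\ell)$, and use $4r^3-3r^4\le1$. This yields
$$G\ge(1/\ell+1/\lambda)(P-y).$$
If $\ell\ge3/2$, then by (18),
$$G\ge\frac P\ell+\frac{\ell(P-1)-1}{\ell\lambda}\ge\frac P\ell+\frac1{12\lambda}.$$
If $\ell\le3/2$, then by (18),
$$G\ge\Big(\frac1\ell+\frac1\lambda\Big)\Big(\frac\ell2+\frac\lambda{2+\lambda}\Big)\ge\frac{10}9>G_* .$$
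Indeed, for $\lambda\le4$ the product is at least $(2^{-1/2}+6^{-1/2})^2$ by the Cauchy–Schwarz inequality. For $\lambda\ge4$ it is at least $\frac12+(1+2\lambda/3)/(2+\lambda)$.

These bounds also show that $\Theta\to\Theta_*$ forces $\ell\to\ell_*$. The tents are then eventually boundary tents in case (1), and $\lambda\to\infty$ in case (2). Dominated convergence gives the last assertion. ■

**Proof of Theorem 4.1.** Call $f\ge0$ polygonal if $u$ is continuous and piecewise linear with finitely many corners, and $f$ is constant near $0$ and has bounded support. We first show that such an $f$ is a finite sum of tents $f_i$ with $D=\sum D_i$.

If $u\ne0$, it has a concave corner. Since $u$ is nonnegative and eventually zero, there is a nearest convex corner to the right of it. Take also the nearest convex corner to the left, or the left end of the domain if there is none. These three points determine a tent. Subtract the largest multiple of it that reverses the sign of no corner.

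The remainder is concave between the two outer points and is unchanged at the finite ones, so it is nonnegative. When the left point is $-\infty$, it is nonnegative because it is concave and initially constant, hence nonincreasing up to the right point. The quantity $D$ splits additively, and at least one corner disappears. Induction gives the decomposition.

Put
$$\pi_i=\frac{S_i^2}{\sum_jS_j^2},\qquad p_i=\frac{\alpha_{f_i}}{\|\alpha_{f_i}\|},\qquad\bar p=\sum\pi_ip_i,\qquad d^2=\sum\pi_i(p_i-\bar p)^2 .$$
Since $f=\sum f_i$, we have $S^2=\gamma^2\sum S_i^2$, where by Minkowski's inequality
$$\gamma=\int\sqrt{\bar p^2+d^2}\,dx\ge\sqrt{1+\|d\|^2}.$$
Hölder's inequality gives
$$m=\sum\Theta_i^{-1/3}S_i^{4/3}D_i^{1/3}\le\Big(\sum\Theta_i^{-1/2}S_i^2\Big)^{2/3}D^{1/3}.$$
By Lemma 4.1, therefore,
$$\Theta^{-1/2}\le\gamma^{-2}\sum\pi_i\Theta_i^{-1/2}\le\Theta_*^{-1/2}. \tag{19}$$

Now let $f$ be any density with $B(f)<\infty$. Apply Lemma 2.2(a), and then interpolate $u$ linearly on fine grids, which does not increase $D$. We obtain polygonal functions whose masses tend to $1$, whose functions $\alpha$ tend to $\alpha_f$ in $L_1$, and for which $\limsup D\le D(f)$. So (19) gives $\Theta(f)\ge\Theta_*$. Lemma 2.2(a) also gives the statement about $\mathcal D$.

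Suppose that $\Theta(f)=\Theta_*$. Along the approximating sequence, (19) forces $\gamma\to1$, $\|d\|\to0$ and $\sum\pi_i(\Theta_*^{-1/2}-\Theta_i^{-1/2})\to0$. The normalized $\alpha$ of the approximant is $\gamma^{-1}\sqrt{\bar p^2+d^2}$, so $\bar p\to\alpha_f/\|\alpha_f\|$ in $L_1$. Moreover $\sum\pi_i\|p_i-\bar p\|\le\|d\|$.

We can thus choose one tent from each decomposition with $\Theta_i\to\Theta_*$ and $p_i\to\alpha_f/\|\alpha_f\|$ in $L_1$. By Lemma 4.1, suitable dilations of these $p_i$ converge to the normalized $\alpha$ of $e_{\ell_*}$. The dilation factors stay in a compact subset of $(0,\infty)$, since both limits are densities. Hence $f$ is a dilation of $e_{\ell_*}/\|e_{\ell_*}\|$. ■

### 4.2 Values of the constants for the two estimators

Any density gives an upper bound for $\Lambda$. Suppose that $\beta_f$ is absolutely continuous with respect to $\alpha_fdx$. Let $W$ be the ratio of $|\beta_f^{ac}|/\|\beta_f\|$ to $\alpha_f/\|\alpha_f\|$, regarded as a random variable under the latter density. Then
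$$Q(f)=B(f)\inf_{v>0}v^{-1/5}E\psi(vW).$$
Since $\psi''(t)=\sqrt{2/\pi}\,e^{-t^2/2}$, the function $\sqrt{\pi/2}\,\psi(t)$ is at most $1+t^2/2$, and also at most $1+t^2/2-t^4/24+t^6/240$.

**Example 1** For the gamma kernel take $f(x)=5(1-x)_+^4$. Here $S=128\sqrt5/231$, $D=179/25$ and $B(f)\approx0.92342$. Also
$$EW^2=\frac{400\,S}{\sqrt5\,D^2}\int_0^1x^{1/4}(1-x)^2(5x-2)^2dx\approx1.2004 .$$
The first bound on $\psi$, with $v=0.43$, gives $Q(f)<0.970$.

**Example 2** For the smoothed histogram take $f(x)=\frac{1820}{243}(1-x^{3/4})_+^4$. Here $\Theta=\frac2{81}(\frac{1820}{243})^3$ and $B(f)\approx0.83780$. We have $W=\frac{128}{81}|1-4Y|$, where $Y$ has density $3(1-y)^2$ on $[0,1]$. The second, fourth and sixth moments of $1-4Y$ are $3/5$, $39/35$ and $79/21$. The second bound on $\psi$, with $v=27/64$, gives $Q(f)<0.895$.

**Corollary 4.1** *We have $0.872<\Lambda<0.970$ for the gamma kernel and $0.794<\Lambda<0.895$ for the smoothed histogram. In particular, there is an absolute $n_0$ such that, for all $n\ge n_0$, every density and every data-dependent bandwidth give an expected $L_1$ error on $(0,\infty)$ of at least $0.872\,n^{-2/5}$, respectively $0.794\,n^{-2/5}$. For the smoothed histogram, some density satisfies $Q(f)=\Lambda$.*

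**Proof.** The numerical bounds follow from $\Lambda\ge CB_*$ and the two examples. The second statement then follows from (10).

For the last statement, apply Lemma 3.4 to a sequence with $L=\Lambda$. Equality in (16) leaves a single nonzero profile, of mass one. Devroye and Györfi (1985, Chapter 5) prove that smooth compactly supported densities $F$ on $\mathbb R$ satisfy
$$\tfrac12\Big(\int\sqrt F\Big)^4\int|F''|\ge2^9/3^4 .$$
Jensen's inequality and the approximation in Lemma 2.2(b) then give
$$R_\infty(F)\ge C\{128/(81\pi)\}^{1/5}>0.896>\Lambda$$
for every density $F$. So the nonzero profile is $F^0$, and $R(F^0)=\Lambda$. ■

Table 1 collects the constants. Its last row contains the classical values for the normal kernel.

| Estimates | Minimizer of $B$, up to scale | $B_*$ | $CB_*$ | Upper bound for $\Lambda$ |
|---|---|---|---|---|
| Gamma kernel | $\min\{2.80,(1/x-1)_+\}$ | 0.8482 | 0.8724 | 0.970 |
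| Smoothed histogram | $\min\{4.89,(\log(1/x))_+\}$ | 0.7722 | 0.7942 | 0.895 |
| Normal kernel on $\mathbb R$ | isosceles triangle | 0.8716 | 0.8964 | |

Table 1: extremal shapes and constants (rounded).

## 5 Conclusion

The rate $n^{-2/5}$ of the gamma kernel estimator and of the smoothed histogram cannot be improved by any choice of density or bandwidth, when the error is taken over the whole half-line. The best asymptotic constant is the variational quantity $\Lambda$, and smooth densities of bounded support come arbitrarily close to it. The factor $B(f)$ has been minimized exactly, and the resulting lower bound $CB_*$ is within 13% of $\Lambda$. For the smoothed histogram, $\Lambda$ is attained and lies below the classical lower bound for the normal kernel. The precise numerical value of $\Lambda$, and its attainment for the gamma kernel, are not settled here.
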